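# Nonnegativity Is a Side Channel: Recovering Records from Secure Distributed NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure distributed nonnegative matrix factorization (NMF), the parties keep their records and coefficients and share only the basis matrix. We ask what the nonnegativity constraint itself costs in privacy. Without the constraint on the coefficients, the unsketched protocol reveals only second moments, however long it runs. With it, a coefficient that reaches zero leaves a kink in the sequence of shared matrices, and a closed formula turns the kink into the record. First, we prove that in the small-step limit, for every $m\times n$ data matrix and factorization rank $k$, all but $2m+k+1$ of the records that meet the constraint are recovered exactly on the support of a basis vector. Second, we prove a quantitative version for step sizes of order $1/n$, in which $O(n)$ rounds disclose $\Omega(n)$ records. The observer is passive and sees only averages over all parties, so secure aggregation does not help. The number of records may exceed the number of shared parameters by any factor.

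## 1 Introduction

NMF approximates a matrix $M\in\mathbb R_+^{m\times n}$ by $UV^\top$, where $U\in\mathbb R_+^{m\times k}$ and $V\in\mathbb R_+^{n\times k}$. In federated applications, each column $x_j$ of $M$ is a confidential *record*, and the records are divided among $N$ parties. We call the corresponding row $v_j$ of $V$ the *code* of the record.

Qian, Tan, Ding, Li and Mamoulis [1] proposed protocols in which each party updates its own codes and a local copy of $U$, and the copies are averaged periodically. They regard these protocols as private against honest-but-curious parties because records and codes never leave their owner.

For unconstrained codes, there is a good reason to expect some privacy. All records of a party undergo the same linear update, so the messages depend on them only through one Gram matrix. The projection onto $V\ge0$ is the only operation that treats one record differently from another. How much does it give away?

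We show that it gives away the record. When an entry of $v_j$ reaches zero, its velocity changes abruptly. The acceleration of $U$ then jumps by a matrix of rank at most two, which determines $x_j$. The other records contribute far more to $U$, but they do so smoothly, and a finite difference removes them.

The main difficulty is to prove that these events are isolated. The data are arbitrary and may contain duplicates, and all codes interact through $U$. We overcome this with the symmetry that protects the unconstrained protocol. Until a record meets the constraint, it affects the run only through a Gram matrix, so the randomness of its initial code is still available.

Our contributions are the following.

- We give a decoder that reads five shared matrices and costs $O(mk)$ operations per round.
- We show that, in the small-step limit and over the entire run, all but $2\operatorname{rank}M+k+1$ of the records that meet the constraint are exposed (Theorem 1). This covers both synchronous protocols and both solvers of [1].
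- We prove recovery at step size $1/(n\cdot\mathrm{poly}(m,k))$ from linearly many rounds (Theorem 2). With many small parties, nearly the whole data set is recovered, whatever the data are.
- We prove a converse for the unsketched protocols. Records that avoid the constraint can be mixed without changing any message, and removing the constraint defeats membership inference on large samples (Theorem 3).

Sec. 2 gives the background. Sec. 3 presents the attack, Sec. 4 the converse, and Sec. 5 concludes. The longer proofs are in the appendices.

**Notations.** We write $u_l$ for column $l$ of $U$, $[\cdot]_+$ for the entrywise positive part, and $\mathbf 1$ for an all-ones vector. The Euclidean or Frobenius norm is $|\cdot|$, and the spectral norm is $\|\cdot\|$. For an index set $J$, the matrices $M_{:J}$ and $V_{J:}$ consist of the corresponding columns and rows. We put $z_j=(x_j,v_j)\in\mathbb R^{m+k}$ and $\Delta a^t=a^{t+1}-a^t$.

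## 2 Background and Related Work

### 2.1 Preliminary

#### 2.1.1 The Protocols

Party $p$ holds the records indexed by $J_p$, and all parties start from a common $U^0$. In Syn-SD [1, Alg. 4], each party alternately updates its copy of $U$ and its codes, and the copies are averaged every $T_2$ iterations. Syn-SSD [1, Alg. 5] sketches both subproblems and updates the codes using the sketched average of the copies.

An update is either one projected gradient step or one sweep of proximal coordinate descent with parameter $\mu_t$. We measure step sizes $\eta_t$ for the loss $\frac12|M-UV^\top|^2$, so the second solver has $\eta_t=1/\mu_t$.

Our quantitative results concern the basic iteration

$$
U^{t+1}=\frac1N\sum_{p=1}^N\Big[U^t+\eta\sum_{j\in J_p}(x_j-U^tv_j^t)v_j^{t\top}\Big]_+,\tag{1}
$$

$$
v_j^{t+1}=[v_j^t+\eta g_j^t]_+,\qquad g_j^t=(U^{t+1})^\top(x_j-U^{t+1}v_j^t).\tag{2}
$$

This is Syn-SSD with identity sketches, $T_2=1$ and gradient steps.

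Our observer knows $N$ and the step sizes and sees the averaged matrices. Every party has this information, even if a trusted server computes the averages.

#### 2.1.2 The Small-Step Limit

Put $X=(U,V)$, $R=M-UV^\top$ and $F(X)=(RV/N,\;R^\top U)$. As the step sizes tend to zero, the protocols follow the projected gradient flow (see Appendix A.3). Each coordinate of this flow has right derivative

$$
\dot X_\alpha=\begin{cases}F_\alpha(X),&X_\alpha>0,\\ [F_\alpha(X)]_+,&X_\alpha=0.\end{cases}\tag{3}
$$

This is a projected dynamical system in the sense of [2].

**Definition 1.** A record is *touched* once some entry of its code equals zero. In the flow, coordinate $\alpha$ *lands* at time $\theta>0$ if it is positive just before $\theta$, is zero at $\theta$, and $F_\alpha(X(\theta))<0$.

For example, suppose the flow converges to a strictly complementary stationary point. Then every record whose limiting code contains a zero is touched in finite time.

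### 2.2 Related Work

#### 2.2.1 Federated Matrix Factorization

Chai et al. [3] recover a user's ratings from that user's gradients in two consecutive rounds, and they propose encryption as the remedy. Gao et al. [4] describe related threats. Private NMF protocols have also been built on secure sums [5]. Our attack needs no individual message, so protecting the summation does not affect it.

#### 2.2.2 Gradient Inversion

Passive attacks on neural networks can recover examples from an aggregated gradient. Boenisch et al. [6] and Marchand et al. [7] use neurons that only one example activates. SPEAR [8] combines low rank with ReLU sparsity and needs a batch smaller than the layer dimensions. A recent peeling attack [9] reports passive recovery at batch sizes up to 128.

These methods separate the examples within one update. In our setting, every update sums over all $n$ records, and $n$ may be arbitrarily larger than its $mk$ entries.

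The closest ideas come from active attacks. Fowl et al. [10] and Diana et al. [11] choose parameters so that two gradients differ by one example, and [11] handles arbitrarily large batches. Carlini et al. [12] extract network weights from finite differences across ReLU kinks at chosen queries. We also take differences across a kink, but our observer chooses nothing. The work lies in proving that an honest run separates the records by itself. We know of no earlier result of this kind for NMF.

## 3 Recovering Records from Kinks

### 3.1 Decoding One Landing

Wherever $U$ is positive, the flow satisfies $N\dot U=\sum_j(x_j-Uv_j)v_j^\top$. Suppose that entry $l$ of the code $v$ of a record $x$ lands at time $\theta$, and that nothing else lands then. Put $r=x-Uv$ and $\gamma=-u_l^\top r>0$.

The velocity of $v$ jumps by $\gamma e_l$, and all other coordinates are differentiable at $\theta$ (Lemma 2). By the product rule, the matrix $\Xi=N(\ddot U_+-\ddot U_-)$, formed from the one-sided second derivatives, satisfies

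$$
\Xi=\gamma\,(re_l^\top-u_lv^\top)\qquad\text{on the positive entries of }U.\tag{4}
$$

For $i$ with $U_{il}>0$, define

$$
\operatorname{Dec}_l(U,\Xi)_i=\frac{U_{il}\Xi_{il}-\sum_{q\ne l}U_{iq}\Xi_{iq}}{U_{il}\sqrt{-\sum_hU_{hl}\Xi_{hl}}}.\tag{5}
$$

Terms containing a zero entry of $U$ are read as zero.

**Lemma 1.** *Let $v_l=0$, $r=x-Uv$ and $\gamma=-u_l^\top r>0$. If (4) holds, then $\operatorname{Dec}_l(U,\Xi)_i=x_i$ whenever $U_{il}>0$.*

*Proof.* The expression under the root is $-\gamma u_l^\top r=\gamma^2$. The numerator is $\gamma U_{il}(r_i+\sum_{q\ne l}U_{iq}v_q)=\gamma U_{il}x_i$. ∎

### 3.2 The Algorithm

In discrete time, we replace the jump by a difference of two second differences.

> **Algorithm 1: Kink decoding**
>
> **Input:** $U^0,\dots,U^{T+2}$
>
> For $t=0,\dots,T-2$:
> 1. Compute $\Xi^t=N\eta^{-2}\,(U^{t+4}-2U^{t+3}+2U^{t+1}-U^t)$.
> 2. Output $\operatorname{Dec}_l(U^t,\Xi^t)$ for every $l$ for which it is defined.

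The output is an unlabelled list of at most $kT$ vectors, and computing it costs $O(mkT)$ operations.

### 3.3 Theoretical Analysis

#### 3.3.1 The Entire Run

Call a record *exposed* if, when it is first touched, an entry $l$ of its code lands and no other coordinate lands. By Lemma 1, the observer then obtains the record exactly on the support of $u_l$. This is the whole record if $u_l$ is positive.

**Theorem 1.** *Fix any $M\ge0$ and $U^0\ge0$. For Lebesgue-almost every $V^0>0$, all but at most $2\operatorname{rank}M+k+1$ of the records ever touched by the flow (3) are exposed.*

The conclusion passes to the protocols of [1]. Run Syn-SD or Syn-SSD with either solver, a fixed $T_2$, and steps $\eta_t\le\eta$ with $\sum_t\eta_t=\infty$. Let the sketches be independent across iterations, uniformly bounded, and unbiased as in [1, Assumption 1]. Let $\hat U(s)$ be the last average published before the sum of the steps exceeds $s$.

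**Corollary 1.** *Suppose that the flow exposes record $j$ at time $\theta$ through entry $l$. Put $h=\eta^{1/5}$ and*

$$
\hat\Xi=Nh^{-2}\big(\hat U(\theta+2h)-2\hat U(\theta+h)+2\hat U(\theta-h)-\hat U(\theta-2h)\big).
$$

*If $U_{il}(\theta)>0$, then $\operatorname{Dec}_l(\hat U(\theta),\hat\Xi)_i\to M_{ij}$ in probability as $\eta\to0$.*

#### 3.3.2 A Fixed Step Size

We now quantify how small the step must be. Call a run *$K$-regular through round $T$* if all entries of $U^0,\dots,U^T$ lie in $[1/K,K]$ and $\eta\sum_{t\le T}\|U^t\|^2\le\log K$. The observer can check this condition.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let*

$$
K\ge\max\{2,m,k\},\qquad n\ge K^C,\qquad N\le n,\qquad e^{-\sqrt n}\le\eta\le\frac1{K^Cn}.
$$

*Fix $M\in[0,1]^{m\times n}$, $U^0$ and $T$. Run (1)–(2) with the entries of $V^0$ independent and uniform on $[0,1]$. With probability at least $1-e^{-\sqrt n}$, the following holds. If the run is $K$-regular through round $T+2$, then all but $n/K$ of the records touched by round $T$ lie within $1/K$, in every entry, of an output of Algorithm 1.*

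We call such records *recovered*. If the data are binary and $K>2$, rounding returns them exactly. The next result verifies regularity and counts the touched records in two settings.

**Corollary 2.** *For a large enough absolute constant $C$, let $k\ge3$, $K\ge\max\{m,k\}$, $n\ge K^C$, $\eta=1/(K^Cn)$ and $U^0=\mathbf 1\mathbf 1^\top$. Let $M$ and $V^0$ be as in Theorem 2. With probability at least $1-3e^{-\sqrt n}$, the following hold within $K^Cn$ rounds.*

*(a) If $1\le n/N\le m/(Ck^3)$, the fraction of records not recovered is at most*

$$
\frac{k\,2^{k-1}}{(k-1)!}+\frac1K.
$$

*(b) If $N\le\sqrt n$ and every row of $M$ has mean at least $1/K$, then at least $n/K^C$ records are recovered.*

The first term in (a) is below $10^{-10}$ for $k\ge20$. Part (b) includes the case of two parties. There, steps of order $1/n$ are the natural scale, because the linear part of (1) is expansive once $\eta>2N/\|V^\top V\|$. At initialization this threshold is of order $N/(kn)$.

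#### 3.3.3 Complexity Analysis

The number of rounds cannot be much smaller than the number of recovered records. Let the records be independent and uniform on $\{0,1\}^m$. Suppose an observer reads $T$ matrices at $b$ bits per entry and outputs $\ell$ binary vectors, where $n\ell\le2^{m/2}$. By a union bound over transcripts, the list contains $y$ of the records with probability at most

$$
2^{bmkT}(n\ell\,2^{-m})^y\le2^{m(bkT-y/2)}.
$$

The proof of Theorem 2 tolerates errors of $\eta^5$ in the shared matrices, so $b=O(\log n)$ suffices in Corollary 2. Its round count is therefore optimal up to a factor $\mathrm{poly}(K)\log n$.

The case $T=1$ shows that, at this precision, the final factor alone can disclose only $O(k\log n)$ such records. The leak thus goes beyond the output, which is what the privacy definition in [1] forbids.

## 4 What Remains Hidden

The next theorem identifies the constraint as the cause of the leak.

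**Theorem 3.** *Consider (1)–(2), or Syn-SD with either solver, any $T_2$ and any step sizes.*

*(a) Let $J$ index entrywise positive records of one party that are not touched by round $T$. For every orthogonal $O$ close enough to the identity, replacing $(M_{:J},V^0_{J:})$ by $(M_{:J}O^\top,OV^0_{J:})$ gives a valid input with the same messages through round $T$.*

*(b) Remove the projection from the code update, keeping the projection on $U$. Let one party hold $n_1$ independent records from a fixed density on $[0,1]^m$. Let its initial codes be independent and uniform, and let the other parties' inputs be independent of its own. Denote by $\mathcal V$ the joint view of the other parties over the infinite run. If $x_1$ is one of its records and $x'$ is a fresh sample, then*

$$
d_{\rm TV}\big((x_1,\mathcal V),(x',\mathcal V)\big)\to0\qquad(n_1\to\infty).
$$

*Proof.* Both solvers update $U$ using only blocks of the party's Gram matrix $\Gamma=\sum_jz_jz_j^\top$. When the projection does not act, the code update applies the same linear map to each $z_j$ of that party. Orthogonal mixing of the records commutes with this map and preserves $\Gamma$. It also preserves the finitely many strict inequalities when $O$ is close to the identity. This proves (a).

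In (b), it follows that $\mathcal V$ is a function of the initial $\Gamma$ and of independent inputs. Write $\Gamma=S+z_1z_1^\top$. The pair $(x',\Gamma)$ has the law of $(x_1,S+z'z'^\top)$, where $z'$ is an independent copy of $z_1$. It therefore suffices to show that bounded shifts change the law of $S$ by $o(1)$ in total variation.

We use the following form of the central limit theorem [13]. Normalized sums of i.i.d. square-integrable vectors converge to a Gaussian in total variation if some partial sum has a density. Here a sum of $m+k$ terms has a density on the symmetric matrices, because $Z\mapsto ZZ^\top$ is a submersion at invertible $Z$. After normalization, the shifts are $O(n_1^{-1/2})$, and the claim follows. ∎

## 5 Conclusion

In the small-step limit, the shared factor exposes the records that meet the nonnegativity constraint, with a number of exceptions independent of $n$. The remaining records enter only through their Gram matrix. The leak already occurs at step sizes of order $1/n$ and survives ideal aggregation.

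The results concern $n\gg m$. Theorem 2 requires a positive basis, and its exponent $C$ is not optimized. We have not run experiments or analysed the asynchronous protocols of [1].

## Appendix A: Proof of Theorem 1 and Corollary 1

### A.1 Preliminary Lemmas

For a scalar path $w$, let $\mathcal R(w)(s)=w(s)+[-\min_{\sigma\le s}w(\sigma)]_+$ be its Skorokhod reflection. The flow solves $X=\mathcal R(X(0)+\int F(X))$ coordinatewise.

Since $\mathcal R$ is 2-Lipschitz in the uniform norm, there is a unique local solution. It is global because $|R|$ does not increase and $|F(X)|\le|R||X|$. The same holds if some coordinates are left unconstrained.

**Lemma 2.** *The flow has countably many landings. Each coordinate is differentiable at every time $\theta>0$ at which it does not land. At a landing, its derivative jumps from $F_\alpha$ to $0$.*

*Proof.* Distinct landings of one coordinate end disjoint intervals of positivity, which gives countability. Differentiability is clear if $X_\alpha(\theta)>0$.

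Otherwise $F_\alpha(X(\theta))\le0$. If it is zero, the derivative is zero. If it is negative, then near $\theta$ the coordinate decreases until it reaches zero and stays there. So it either lands at $\theta$ or vanishes near $\theta$. ∎

For a set $J$ of records, the *$J$-flow* is (3) with the constraints on $V_{J:}$ removed. It agrees with the true flow until a record of $J$ is touched. Let $E_J=\ker M_{:J}\subset\mathbb R^J$, and let $\pi_j$ be the orthogonal projection of $e_j$ onto $E_J$. Let $\theta_j$ be the time at which record $j$ is first touched in the $J$-flow.

**Lemma 3.** *Suppose that $\dim E_J\ge k+2$. For almost every $V^0>0$, the following hold for all $j,j'\in J$ with $\theta_j<\infty$.*

*(a) If $\pi_j\ne0$, then exactly one entry of $v_j(\theta_j)$ vanishes, and its derivative is nonzero. No constrained coordinate lands at $\theta_j$.*

*(b) If $\pi_j$ and $\pi_{j'}$ are linearly independent, then $\theta_j\ne\theta_{j'}$.*

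*Proof.* The $J$-flow is defined for all real $V^0_{J:}$. For $j\in J$, the equation $\dot v_j=U^\top x_j-U^\top Uv_j$ gives

$$
v_j(s)=A(s)v_j^0+H(s)x_j.
$$

Here $A$ and $H$ are $C^1$ and determined by the path $U$, and $A(s)$ is invertible.

Let $O$ be an orthogonal map of $\mathbb R^J$ that fixes $E_J^\perp$ pointwise. Then $M_{:J}O=M_{:J}$ and $OM_{:J}^\top=M_{:J}^\top$. By uniqueness, replacing $V^0_{J:}$ by $OV^0_{J:}$ changes neither the path $U$ nor the codes outside $J$.

Fix the initial codes outside $J$. Since the claim concerns null sets, we may take $V^0_{J:}$ to be standard Gaussian. Write it as $OW$, where $W$ is Gaussian and $O$ is an independent Haar element of the group just described.

Condition on $W$. This fixes $A$, $H$ and the countable set of landing times. Almost surely, the projection of $W$ onto $E_J$ has rank $k$. A $2\times k$ block of a Haar orthogonal matrix of order at least $k+2$ has a density [14, Ch. 7]. Consequently, $v_j^0$ has a conditional density in (a), and $(v_j^0,v_{j'}^0)$ has one in (b).

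For fixed $s$ and $l$, the condition $v_{jl}(s)=0$ defines a hyperplane of initial codes. A countable union of hyperplanes is null, which proves the last assertion of (a). The same observation proves (b) after conditioning on $v_j^0$.

Finally, consider the $C^1$ map

$$
(s,y)\mapsto A(s)^{-1}(y-H(s)x_j)
$$

from $(0,\infty)\times\{y\in\mathbb R^k:y_l=0\}$ to $\mathbb R^k$. Its derivative in $s$ is $-A(s)^{-1}\dot v_j$. Its critical points are therefore the points with $\dot v_{jl}=0$, and their image is null by Sard's theorem. The image of the $(k-1)$-dimensional set where $y$ has a second zero is also null. ∎

### A.2 Proof of Theorem 1

Discard the null sets of Lemma 3 for all $J$. Group the touched records by the time at which they are first touched, and take the groups in chronological order. For a group $S$, let $J\supset S$ be the set of records not touched earlier.

Suppose that $\dim E_J\ge k+2$. By Lemma 3(b), the vectors $\pi_j$ with $j\in S$ span a space of dimension $d\le1$. If $|S|=d=1$, Lemma 3(a) shows that the record is exposed. In every other case, rank–nullity gives

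$$
\operatorname{rank}M_{:J}-\operatorname{rank}M_{:J\setminus S}=|S|-d\ge|S|/2.
$$

So the number of unexposed records in these groups is at most twice the total decrease in rank.

Once $\dim E_J\le k+1$, at most $\operatorname{rank}M_{:J}+k+1$ records remain. Adding the two counts gives at most $2\operatorname{rank}M+k+1$. ∎

### A.3 Proof of Corollary 1

Here the constants may depend on everything except the step sizes. Work up to time $\theta+1$, and stop the iteration if it leaves a large ball containing the flow.

Let $X^t$ consist of the codes and the mean of the local copies. Each copy is within $O(\eta)$ of the mean. For either solver,

$$
X^{t+1}=X^t+\eta_t\big(F(X^t)+\xi^t+O(\eta)\big)+\nu^t.
$$

Here $\xi^t$ is a bounded martingale difference and $\nu^t\ge0$. Moreover, $\nu^t_\alpha>0$ only if $X^{t+1}_\alpha=O(\eta)$.

Put $y^t=\sum_{s<t}\nu^s$ and $w^t=X^t-y^t$. Nonnegativity and the monotonicity of $y$ give $y^t\ge[-\min_{s\le t}w^s]_+$ in each coordinate. Considering the last increase of $y$ gives the reverse inequality up to $O(\eta)$. Hence $X=\mathcal R(w)+O(\eta)$.

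By the inequalities of Doob and Gronwall, the iterates are uniformly within $O(\sqrt\eta)$ of the flow in probability. In particular, the stopping occurs with vanishing probability.

We have $\sqrt\eta/h^2\to0$. One-sided Taylor expansions therefore give $\hat\Xi\to\Xi$ on the positive entries of $U(\theta)$. On the other entries, $\hat U_{iq}\hat\Xi_{iq}=O(\sqrt\eta/h)\to0$ in probability. Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

In this appendix, $O(\cdot)$ hides a factor $K^a$, where $a$ is an absolute constant independent of $C$. Put $c=\eta n\le K^{-C}$ and $\kappa=\eta/N$. Regularity forces $\eta T=O(1)$, which we assume.

We replace the initial Gram matrix by a fixed guess. This makes the untouched codes conditionally independent. We then take a union bound over the guesses, as in description-length arguments for adaptive data analysis [15].

### B.1 Preliminary Lemmas

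Let $\Gamma^t=\sum_jz_j^tz_j^{t\top}$ and $D^t=\sum_jv_j^tv_j^{t\top}$. Let $L^t(x,v)=(x,A^tv+H^tx)$ be the result of $t$ updates (2) without the projection.

For a symmetric matrix $\Lambda$, the *$\Lambda$-run* consists of (2) and

$$
U^{t+1}=U^t+\kappa G^t,\qquad G^t=\begin{bmatrix}I&-U^t\end{bmatrix}\big(\Gamma^t+L^t(\Lambda-\Gamma^0)L^{t\top}\big)\begin{bmatrix}0\\I\end{bmatrix}.\tag{6}
$$

The matrix $A^t$ is a product of the contractions $I-\eta U^{s\top}U^s$. While a run is $2K$-regular, we therefore have

$$
|v_j^t|,\ |g_j^t|,\ \|L^t\|,\ \|(A^t)^{-1}\|=O(1).\tag{7}
$$

The local increments in (1) are then $O(c)$, so the projection on $U$ is inactive. A regular true run is thus the $\Gamma^0$-run.

**Lemma 4.** *Let the true run be $K$-regular through round $T+2$. If $|\Lambda-\Gamma^0|\le\exp(-K^a\sqrt n)$ for a suitable absolute constant $a$, then the $\Lambda$-run stays within $\eta^5$ of it through that round.*

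In a $\Lambda$-run, a record is *flagged* at the first round in which its code has an entry at most $\eta^2$.

**Lemma 5.** *There is $\lambda>0$ with $1/\lambda=O(1)$ for which the following holds, outside an event of probability $\exp(O(1)-n/(10K))$. In every $2K$-regular $\Lambda$-run, $D^t\succeq\lambda nI$ whenever at least $n/(2K)$ records are unflagged after round $t$.*

Next we classify the flags. Put $Q_j^{-1}=[0,1]^k$ and

$$
Q_j^t=\{v\in[0,1]^k:\ A^sv+H^sx_j>\eta^2\mathbf 1\text{ for all }s\le t\}.
$$

Let $\omega=O(\eta)$ bound the movement of a code entry in one round. Let $\delta$ be a negative power of $K$, fixed in the proof of Lemma 7, and put $t_0=\lceil\delta/\eta\rceil$. A flag of record $j$ at round $t+1$ is *degenerate* if one of the following holds:

1. $\operatorname{vol}Q_j^t<\delta$;
2. $t\le t_0$;
3. an entry of $v_j^t$ lies in $(\eta^2,\eta^2+\delta\eta]$;
4. two entries of $v_j^t$ are at most $3\omega$.

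To measure the interference from earlier flags, define

$$
Z^t=\frac{\Delta G^t}{\eta},\qquad \beta_{jl}^t=\frac{y_3-y_2-y_1+y_0}{\eta},\quad\text{where } y_i=[v_{jl}^t+i\eta g_{jl}^t]_+,
$$

$$
q^t=\kappa n|Z^t|+\sum_{j\text{ flagged by round }t+1}\ \sum_l\beta_{jl}^t.
$$

Round $t+2$ is *noisy* if $t\ge t_0$ and $q^t>\sqrt c$.

**Lemma 6.** *Let a $\Lambda$-run be $2K$-regular through round $T+2$. Suppose that $|\Lambda-\Gamma^0|\le\eta^2$ and that $D^t\succeq\lambda nI$ for $t\le T'$. Put $\mathcal I=\{t_0,\dots,\min(T'-1,T-2)\}$.*

*(a) At most $n'=O(n/\sqrt c)$ of the rounds $t+2$ with $t\in\mathcal I$ are noisy.*

*(b) Let $t\in\mathcal I$, and suppose that round $t+2$ is not noisy. Suppose also that record $j$ has a nondegenerate flag at round $t+2$, and that no other record is flagged at round $t+2$ or $t+3$. Then $\Xi^t$ is within $O(\sqrt c)$ of a matrix satisfying the hypotheses of Lemma 1, with $U=U^t$, $x=x_j$, $|v|=O(1)$ and $\gamma\ge\delta/2$.*

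Order the pairs (round, record) lexicographically. A flag not of type 1 is *crowded* if it occurs in one of the first $n'$ noisy rounds, or if another flag occurs among the preceding $2n$ pairs.

**Lemma 7.** *Fix $\Lambda$. Except with probability $2e^{-n/(10K)}$, the following holds. If the $\Lambda$-run is $2K$-regular through round $T+2$, then by round $T+1$ it has at most $n/(10K)$ degenerate flags and at most $n/(10K)$ crowded flags.*

### B.2 Proof of Theorem 2

The entries of $\Gamma^0$ lie in $[0,n]$. There is therefore a grid of $\exp(O(\sqrt n))$ matrices that always contains a $\Lambda$ as close to $\Gamma^0$ as Lemmas 4 and 6 require.

Apply Lemma 7 to every grid point, and apply Lemma 5. The total failure probability is $\exp(O(\sqrt n)-n/(10K))$, which is at most $e^{-\sqrt n}$ for large $C$.

Suppose that the true run is regular, and take the nearest $\Lambda$. By Lemma 4, the $\Lambda$-run is $2K$-regular. Every record touched by round $T$ in the true run is flagged by round $T$ in the $\Lambda$-run.

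Let $T'\le T$ be the last round after which at least $n/(2K)$ records are unflagged. Discard the following records:

- those flagged in rounds $T'+2,\dots,T$, of which there are fewer than $n/(2K)$;
- those with degenerate or crowded flags, of which there are at most $n/(5K)$;
- those whose flag immediately precedes a degenerate or crowded flag, of which there are at most $n/(5K)$.

Fewer than $n/K$ records are discarded. Consider a remaining record flagged at round $t+2\le T$. Then $t\in\mathcal I$, and round $t+2$ is not noisy by Lemma 6(a).

There is no earlier flag in the same round, since this flag is not crowded. There is no later flag in round $t+2$ or $t+3$, since the first such flag would be degenerate or crowded. Hence Lemma 6(b) applies.

The map (5) is $O(1)$-Lipschitz on the relevant region, where $U\ge1/(4K)$, the square root is at least $\delta/4$, and all entries are $O(1)$. Passing to the true run changes $\Xi^t$ by $O(N\eta^3)=O(\eta^2)$. By Lemma 1, the output is therefore within $O(\sqrt c)$ of $x_j$. This is at most $1/K$ for large $C$. ∎

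### B.3 Proof of Preliminary Lemmas

*Proof of Lemma 4.* Let $d_U^t$ and $d_V^t$ be the Frobenius distances between the two runs. The maps $I-\kappa D^t$, $I-\eta U^\top U$ and $[\cdot]_+$ are nonexpansive. While the distances are at most $\eta^5$, (7) and Cauchy–Schwarz give

$$
d_U^{t+1}\le d_U^t+O(\eta\sqrt n)\,d_V^t+O(\eta|\Lambda-\Gamma^0|),\qquad d_V^{t+1}\le d_V^t+O(\eta\sqrt n)\,d_U^{t+1}.
$$

Both distances are thus at most $e^{O(\sqrt n)}|\Lambda-\Gamma^0|$. Since $\eta^5\ge e^{-5\sqrt n}$, the induction closes. ∎

*Proof of Lemma 5.* For a unit vector $w$ and an unflagged record,

$$
w^\top v_j^t=|A^{t\top}w|\,(a^\top v_j^0+b^\top x_j),
$$

where $|a|=1$, $|b|=O(1)$, and $a,b$ do not depend on $j$.

Put $\epsilon=1/(400K\sqrt k)$. For fixed $a,b$, the events $|a^\top v_j^0+b^\top x_j|\le2\epsilon$ are independent, and each has probability at most $1/(100K)$. More than $n/(10K)$ of them occur with probability at most $e^{-n/(10K)}$.

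A net of size $e^{O(1)}$ extends the bound to all $a,b$, with $\epsilon$ in place of $2\epsilon$. At least $2n/(5K)$ unflagged records then contribute at least $\epsilon^2|A^{t\top}w|^2$ each to $w^\top D^tw$. Now use (7). ∎

*Proof of Lemma 6.* Put $B^t=\sum_jx_jv_j^{t\top}$. Then $G^t=B^t-U^tD^t+O(\eta^2)$, and

$$
\Delta G^t=\Delta B^t-U^t\Delta D^t-\Delta U^tD^{t+1}+O(\eta^2).\tag{8}
$$

Since $\Delta B^t,\Delta D^t=O(c)$, this gives $G^{t+1}=G^t(I-\kappa D^{t+1})+O(c)$. With $\rho=\lambda\kappa n$, we obtain for $1\le t\le T'$

$$
|\Delta U^t|=\kappa|G^t|=O\big(\rho(1-\rho)^t+\eta\big)=O(1/t+\eta).
$$

So $\Delta U^t=O(\eta)$ for $t_0\le t\le T'$. The bound persists for two more rounds because $\|I-\kappa D^t\|\le1$. It follows that $\Delta g_j^t=O(\eta)$ wherever this is used below.

Take another difference in (8), and use

$$
\Delta^2(vv^\top)=(\Delta^2v)v^\top+v(\Delta^2v)^\top+O(\eta^2).
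$$

The result is

$$
Z^{t+1}=Z^t(I-\kappa D^{t+2})+\sum_j\mathcal L_j^t(\Delta^2v_j^t/\eta)+O(c),\tag{9}
$$

where $\mathcal L_j^t(w)=(x_j-U^tv_j^t)w^\top-U^twv_j^{t\top}$.

The sequence $y_i$ defining $\beta_{jl}^t$ is convex, and $v_{jl}^{t+i}=y_i+O(\eta^2)$ for $i\le3$. Hence $\beta_{jl}^t\ge0$ and

$$
|\Delta^2v_{jl}^t|+|\Delta^2v_{jl}^{t+1}|\le\eta\beta_{jl}^t+O(\eta^2),\qquad \eta\beta_{jl}^t=\Delta v_{jl}^{t+2}-\Delta v_{jl}^t+O(\eta^2).\tag{10}
$$

The second relation telescopes to $\sum_{t\in\mathcal I}\beta_{jl}^t=O(1)$.

By (8), $Z^{t_0}=O(n)$. Summing (9), with contraction factor $1-\rho$, now gives $\rho\sum_{\mathcal I}|Z^t|=O(n+cT)=O(n)$. Thus $\sum_{\mathcal I}q^t=O(n)$, which proves (a).

For (b), note that $\Xi^t=Z^{t+2}-Z^t$, and add (9) at $t$ and $t+1$. Records unflagged after round $t+3$ have second differences $O(\eta^2)$, so together they contribute $O(c)$. Records flagged by round $t+1$ contribute $O(q^t+c)$ by (10). The two terms containing $\kappa D$ also contribute $O(q^t+c)$, because $|Z^{t+1}|\le|Z^t|+O(1)$ and $\kappa n\le c$.

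It remains to consider record $j$. Its flag is not of type 3 or 4. So it is caused by a single entry $l$, which has $g_{jl}^{t+1}<-\delta$, and the other entries stay positive through round $t+3$. Since $g_{jl}^{t+2}<0$, we have $0\le v_{jl}^{t+3}\le v_{jl}^{t+2}\le\eta^2$. Therefore

$$
\Delta v_j^{t+2}-\Delta v_j^t=-\eta g_{jl}^te_l+O(\eta^2),\qquad \Xi^t=\mathcal L_j^t(-g_{jl}^te_l)+O(\sqrt c).
$$

Take $v$ to be $v_j^t$ with entry $l$ set to zero. Then $v=v_j^t+O(\eta)$ and $\gamma=-g_{jl}^t+O(\eta)\ge\delta/2$, which proves (b). ∎

*Proof of Lemma 7.* Let $\mathcal F_t$ be generated by the set of records flagged by round $t$ and their initial codes. An unflagged record satisfies $z_j^t=L^tz_j^0$, so its contributions to (6) cancel. By induction, $U^{t+1}$ and the sets $Q_j^{t+1}$ are $\mathcal F_t$-measurable.

Moreover, the history is unchanged if each unflagged initial code is moved anywhere within its set $Q_j^t$. Given $\mathcal F_t$, these codes are therefore independent and uniform on the sets $Q_j^t$. We stop after round $T+1$, or just before regularity fails. The latter is known one round in advance.

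By (7), confining one entry of $A^tv+H^tx_j$ to an interval of length $\epsilon$ defines a subset of the cube of volume $O(\epsilon)$. Confining two entries gives volume $O(\epsilon^2)$. In particular, $\operatorname{vol}(Q_j^t\setminus Q_j^{t+1})=O(\eta)$.

*Degenerate flags.* Let $W_j^t\subset Q_j^t\setminus Q_j^{t+1}$ consist of the initial codes that would give a degenerate flag at round $t+1$. Adding the four types gives

$$
\sum_t\operatorname{vol}W_j^t\le\delta+O(\delta+\eta)+O(T\delta\eta)+O(T\eta^2)=O(\delta+\eta).
$$

These constants do not depend on $\delta$. Fix $\delta$ so that the sum is at most $\epsilon_0=1/(100K)$.

While record $j$ is unflagged, put

$$
Y_j^t=\Big(\epsilon_0-\sum_{s<t}\operatorname{vol}W_j^s\Big)\Big/\operatorname{vol}Q_j^t.
$$

Afterwards, let $Y_j^t$ be the indicator that its flag was degenerate. Each $Y_j$ is a nonnegative supermartingale starting at $\epsilon_0$. By conditional independence, any product over distinct records is also a supermartingale.

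Any $y$ specified records therefore all have degenerate flags with probability at most $\epsilon_0^y$. For $y=\lceil n/(10K)\rceil$, a union bound gives $\binom ny\epsilon_0^y\le e^{-y}$.

*Crowded flags.* Reveal the pairs (round, record) in order. Whether a flag at the next pair would be crowded is already known, because $q^t$ is $\mathcal F_{t+1}$-measurable. At most $nn'+2n^2$ pairs qualify. Each yields a flag with conditional probability $O(\eta/\delta)=O(\eta)$.

The number of crowded flags is thus dominated by a binomial variable with mean $O(n\sqrt c)$. For large $C$, this mean is at most $n/(100K)$, and the same tail bound applies. ∎

## Appendix C: Proof of Corollary 2

*(a)* Here $O(\cdot)$ hides only absolute constants. Put $T=\lceil3\log k/(\eta mk)\rceil$ and $\xi=1/(C_0k^2)$, where $C_0$ is a large constant.

While all entries of $U^t$ are within $\xi$ of $1$, we have $g_{jl}^t\le2m$, so the code entries are $O(1)$. Through round $T+2$, each entry of $U$ then moves by $O(n\log k/(Nm))$. This is less than $\xi$ for large $C$. By induction, the run is $K^5$-regular, and

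$$
g_{jl}^t=\mathbf 1^\top x_j-m\,\mathbf 1^\top v_j^t+O(\xi mk).
$$

Define the *spread* of a code $v$ as $\sum_l(v_l-\min_qv_q)$. The main term above does not depend on $l$. So, while a record is untouched, its spread changes by $O(\xi k\log k)\le1/4$.

Suppose that the initial spread is at least $2$. While the record is untouched, $\mathbf 1^\top v_j^t\ge7/4$, and hence $g_{jl}^t\le-m\,\mathbf 1^\top v_j^t/3$. If it were still untouched at round $T$, we would have

$$
\mathbf 1^\top v_j^T\le k\,e^{-\eta mkT/3}\le1,
$$

which is a contradiction.

The initial spread is below $2$ with probability at most $k2^{k-1}/(k-1)!$. To see this, choose the minimal entry and use the volume of a simplex for the others. Hoeffding's inequality and Theorem 2, applied with $K^5$, prove (a).

*(b)* Put $\tau=K^{-a}$ for a large absolute constant $a$, and let $T=\lceil\tau/\eta\rceil$. Here $O(\cdot)$ hides powers of $K$ independent of $a$. Let $\bar x$ be the mean record, and put

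$$
D_*=\frac I{12}+\frac{\mathbf 1\mathbf 1^\top}4,\qquad u_*=\frac{6\bar x}{3k+1}.
$$

By Hoeffding's inequality, except with probability $e^{-\sqrt n}$, the matrices $V^\top V/n$ and $MV/n$ start within $\tau$ of $D_*$ and $\bar x\mathbf 1^\top/2$. While the entries of $U^t$ lie in $[K^{-2},2]$, the codes move by $O(\tau)$, and

$$
U^{t+1}=U^t+\kappa n\big(\bar x\mathbf 1^\top/2-U^tD_*+O(\tau)\big).
$$

Since $D_*\succeq I/12$, it follows that

$$
U^t=\Big(u_*+\big(1-\kappa n\tfrac{3k+1}{12}\big)^t(\mathbf 1-u_*)\Big)\mathbf 1^\top+O(\tau).
$$

This closes the induction and shows that the run is $K^2$-regular. For $t\ge\tau T$, we have $\kappa nt\ge\tau^2\sqrt n$, so $U^t=u_*\mathbf 1^\top+O(\tau)$. Hence

$$
g_{jl}^t=|u_*|^2(\sigma_j-\mathbf 1^\top v_j^0)+O(\tau),\qquad \sigma_j=u_*^\top x_j/|u_*|^2.
$$

The numbers $\sigma_j$ are nonnegative and have mean $k/2+1/6$. At least $n/(3k+2)$ of them are therefore at most $k/2+1/3$.

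For each such record, $\sum_{l\ge2}v_{jl}^0\ge k/2+5/12$ with probability at least $1/576$. Indeed, it suffices that two of these entries sum to at least $23/12$ and that the rest sum to at least their mean.

In that case $g_{j1}^t\le-|u_*|^2/24$ for $t\ge\tau T$, and $v_{j1}$ moves by only $O(\tau^2)$ before then. The record is touched by round $T$ if, in addition, $v_{j1}^0\le\tau|u_*|^2/50$.

These conditions are independent across records. By Hoeffding's inequality, except with probability $e^{-\sqrt n}$, at least $K^{-a'}n$ records are touched, for an absolute constant $a'\ge1$. Theorem 2, applied with $K^{a'+1}$, proves (b). ∎

## References

[1] Y. Qian, C. Tan, D. Ding, H. Li, and N. Mamoulis, "Fast and secure distributed nonnegative matrix factorization," arXiv:2009.02845, 2020.

[2] P. Dupuis and A. Nagurney, "Dynamical systems and variational inequalities," *Ann. Oper. Res.*, vol. 44, 1993.

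[3] D. Chai, L. Wang, K. Chen, and Q. Yang, "Secure federated matrix factorization," *IEEE Intelligent Systems*, vol. 36, 2021.

[4] D. Gao, B. Tan, C. Ju, V. W. Zheng, and Q. Yang, "Privacy threats against federated matrix factorization," arXiv:2007.01587, 2020.

[5] M. Tsikhanovich, M. Magdon-Ismail, M. Ishaq, and V. Zikas, "PD-ML-Lite: Private distributed machine learning from lightweight cryptography," arXiv:1901.07986, 2019.

[6] F. Boenisch et al., "When the curious abandon honesty: Federated learning is not private," arXiv:2112.02918, 2021.

[7] T. Marchand et al., "SRATTA: Sample re-attribution attack of secure aggregation in federated learning," arXiv:2306.07644, 2023.

[8] D. I. Dimitrov, M. Baader, M. N. Müller, and M. Vechev, "SPEAR: Exact gradient inversion of batches in federated learning," in *NeurIPS*, 2024.

[9] S. Shariati and M. Alambardar Meybodi, "Cascading gradient inversion via LT-code inspired peeling in federated learning," arXiv:2609.09659, 2026.

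[10] L. Fowl, J. Geiping, W. Czaja, M. Goldblum, and T. Goldstein, "Robbing the Fed: Directly obtaining private data in federated learning with modified models," in *ICLR*, 2022.

[11] F. Diana, A. Nusser, C. Xu, and G. Neglia, "Cutting through privacy: A hyperplane-based data reconstruction attack in federated learning," in *UAI*, 2025.

[12] N. Carlini, M. Jagielski, and I. Mironov, "Cryptanalytic extraction of neural network models," in *CRYPTO*, 2020.

[13] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance," *Bernoulli*, vol. 22, 2016. The one-dimensional theorem is due to Prokhorov (1952).

[14] M. L. Eaton, *Group Invariance Applications in Statistics*. IMS, 1989.

[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *NIPS*, 2015.
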